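# All the output entropy curves of entanglement breaking phase-insensitive Gaussian channels and of pure loss up to transmissivity 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the output entropy of a multi-mode state can depend on the channel parameter, for five one-parameter families of quantum Gaussian channels that act identically on each mode. The families are the quantum-limited attenuators with transmissivity at most 1/2, the entanglement breaking additive noise channels, and the entanglement breaking attenuators, amplifiers and phase contravariant channels with a fixed thermal environment. Under an average energy constraint and in the limit of many modes, the entropy curves per mode are exactly the lower envelopes of the curves of thermal inputs, shifted upwards by constants. The description includes the input entropy, and its necessity holds for every finite number of modes. We give three applications. We find all the curves of entanglement per mode that a beam-splitter can asymptotically generate from a pure state and the vacuum. We find the asymptotic region of the receivers' entropies of the pure-loss broadcast channel. Finally, we find the weak secrecy capacity region of this channel against an eavesdropper who collects less light than each receiver.

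## I. Introduction

A beam of light shared among several parties reaches each of them through a different amount of loss and noise. Each path is a quantum Gaussian channel [1], and the communication rates are governed by the entropies that all these channels produce from the same input state.

The relation between two such entropies is the subject of the constrained minimum output entropy conjecture, which underlies the converse theorems for broadcasting [2] and for trade-off coding [3]. It asserts that thermal inputs give the least output entropy at fixed input entropy. It was proved for one mode in [4], and by De Palma for any number of modes when the channel is entanglement breaking [5]. A recent preprint of OpenAI proves the entropy photon-number inequality, and with it the conjecture for all the multi-mode attenuators with finite-energy inputs [6]. Beigi and Mehrabi treated the additive noise channels and part of the attenuators by another method [7].

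These results do not say which values three or more entropies can take together. For classical channels this is the entropy characterization problem [8]. For classical Gaussian noise the relevant constraints are Costa's inequality [9] and the related single-crossing property of the mean square error [10], and the extremal inputs are superposition codes [11], [12]. In the quantum case, the entropy is known to be concave under pure loss [13], and the entropy power is concave under additive noise [14], [15]. Thermal inputs with nonzero energy saturate neither property, and we know of no sharp published constraint on three entropies.

We solve the entropy characterization problem along each of the four families of entanglement breaking channels treated in [5], and along the quantum-limited attenuators with transmissivity at most 1/2 (Theorem 2). At every point, the entropy curve of any finite-energy state is touched from above by a shifted thermal curve (Theorem 7). Conversely, every lower envelope of such curves is achieved in the limit of many modes, even by pure states (Theorem 8). Hence there are no further constraints valid for all numbers of modes.

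The proof writes the derivative of the entropy as an average of Fisher informations over the possible operator orderings. The derivative formula is of de Bruijn type [16], and the variational form of these informations is standard [17]. The operator that measures the distance from a thermal state appears in [18] and [6]. The new step compares *different* orderings at the outputs of two channels (Theorem 5). Related positivity properties at transmissivity 1/2 were used for the purity in [13] and for a variance bound in [19]. The achievability proof combines superposition coding [2] with the random pure states used for the entanglement of assistance [20].

We apply the result to the entanglement generated by a beam-splitter (Corollary 11) and to the pure-loss broadcast channel with any number of receivers (Corollaries 12 and 13).

Section II introduces the channels, and Section III states the problem and its solution. Section IV proves the comparison theorem. Sections V and VI prove the two directions of the main theorem. Sections VII and VIII contain the applications, and Section IX concludes.

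## II. Quantum Gaussian channels

We consider $n$ modes with ladder operators $a_1,\dots,a_n$, Hamiltonian $H=\sum_j a_j^\dagger a_j$ and displacement operators $D(\xi)=\exp(\xi\cdot a^\dagger-\xi^*\cdot a)$. The characteristic function of a trace-class operator $X$ is $\chi_X(\xi)=\operatorname{Tr}[XD(\xi)]$. The one-mode thermal state $\omega_P$ with average energy $P$ has entropy

$$g(P)=(P+1)\ln(P+1)-P\ln P=1+\int_0^1\ln(P+s)\,ds. \tag{1}$$

Throughout, $\bar s=1-s$.

For $p\ge1$ and $0\le q<p$, put $\tau=1/(p-q)$ and define the phase covariant Gaussian channel $\Phi_{p,q}$ by

$$\chi_{\Phi_{p,q}(X)}(\xi)=\chi_X(\sqrt\tau\,\xi)\,e^{-\tau(p+q-1)|\xi|^2/2}. \tag{2}$$

The same symbol denotes the channel on any number of modes. The channel $\Phi_{1,0}$ is the identity, and $\Phi_{p,q}$ is entanglement breaking iff $q\ge1$ [1, Ch. 12]. It sends $\omega_P$ to $\omega_{\tau(P+q)}$, whose entropy is

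$$G_P(p,q)=1-\ln(p-q)+\int_0^1\ln(P+t_s)\,ds,\qquad t_s=sp+\bar sq. \tag{3}$$

As in [5], $\mathcal E_{\eta,E}$, $\mathcal A_{\kappa,E}$ and $\tilde{\mathcal A}_{\kappa,E}$ are the attenuator, the amplifier and the phase contravariant channel with environment $\omega_E$. The channel $\mathcal N_E$ adds $E$ photons of noise, and $\mathcal E_\eta=\mathcal E_{\eta,0}$. We study the following families $\Phi_v=\Phi_{p(v),q(v)}$, $v\in J$.

| Family | Range | $v$ | $p$ | $q$ | $J$ |
|---|---|---|---|---|---|
| 1. $\mathcal E_\eta$ | $0<\eta\le\frac12$ | $\frac{1-\eta}\eta$ | $1+v$ | $0$ | $[1,\infty)$ |
| 2. $\mathcal E_{\eta,E}$, fixed $E>0$ | $0<\eta\le\frac E{E+1}$ | $\frac{1-\eta}\eta$ | $1+(E+1)v$ | $Ev$ | $[\frac1E,\infty)$ |
| 3. $\mathcal A_{\kappa,E}$, fixed $E>0$ | $\kappa\ge1+\frac1E$ | $1-\frac1\kappa$ | $1+Ev$ | $(E+1)v$ | $[\frac1{E+1},1)$ |
| 4. $\mathcal N_E$ | $E\ge1$ | $E$ | $1+v$ | $v$ | $[1,\infty)$ |
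| 5. $\tilde{\mathcal A}_{\kappa,E}$, fixed $E\ge0$ | $\kappa>1$ | $\frac\kappa{\kappa-1}$ | $(E+1)v$ | $1+Ev$ | $(1,\infty)$ |

In family 5 we have transposed the output, which does not change its entropy. We write $G_P(v)=G_P(p(v),q(v))$, $\alpha=dp/dv>0$ and $\beta=dq/dv\ge0$. Families 2–5 satisfy

$$q\ge1,\qquad \frac q{p-q}\ge\frac\beta\alpha. \tag{4}$$

Indeed, in families 2–4 the ratio $q/(p-q)$ is increasing and equals $\beta/\alpha$ at the left end of $J$. In family 5 it exceeds $E$.

We use the following known facts.

- Every state satisfies $S(\rho)\le n\,g(\operatorname{Tr}[H\rho]/n)$, and the entropy is continuous on sets of states with bounded average energy [1], [21].
- The vacuum minimizes the output entropy: $S(\Phi_{p,q}(\rho))\ge nG_0(p,q)$ [22].

We also need a standard consequence of weak monotonicity.

**Lemma 1.** *If $\rho$ has finite average energy, $0\le\eta\le\eta'$ and $\eta+\eta'\le1$, then $S(\mathcal E_\eta(\rho))\le S(\mathcal E_{\eta'}(\rho))$.*

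*Proof.* Mix the input with vacuum modes to extract beams $B_1,B_2,C$ with transmissivities $\eta,\eta,\eta'-\eta$. Each $B_iC$ is unitarily equivalent to $\mathcal E_{\eta'}(\rho)$ tensored with the vacuum. The claim is then $S(B_1C)+S(B_2C)\ge S(B_1)+S(B_2)$. ∎

## III. The entropy curve problem

Fix one of the five families and $W>0$. An $n$-mode state is *admissible* if $\operatorname{Tr}[H\rho]\le nW$. Its *entropy curve* is $v\mapsto S(\Phi_v(\rho))/n$.

Let $x\in\mathbb R$ and $f:J\to\mathbb R$. The pair $(x,f)$ is *achievable* if, for every $\epsilon>0$ and every finite subset of $J$, some admissible state on some number $n$ of modes satisfies $|S(\rho)/n-x|\le\epsilon$ and $|S(\Phi_v(\rho))/n-f(v)|\le\epsilon$ on that subset. We use the word in the same sense for any other list of entropies.

The constrained minimum output entropy problem asks for the least $f(v)$ compatible with a given $x$, at a single $v$. We determine the whole achievable set.

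**Theorem 2 (entropy curves).** *For each of the five families, $(x,f)$ is achievable iff there is a set $\mathcal S\subset[0,W]\times[0,\infty)$ containing $(W,0)$ such that*

$$f(v)=\inf_{(P,R)\in\mathcal S}\big[G_P(v)+R\big]\quad\forall v\in J,\qquad 0\le x\le\inf_{(P,R)\in\mathcal S}\big[g(P)+R\big]. \tag{5}$$

For a superposition code, $R$ is the rate of the layers that can be decoded from the output, and $P$ is the energy of the remaining layers. The proof is completed in Section VI.

## IV. A comparison theorem for the derivative of the output entropy

Call a state *regular* if it has the form $\rho=(1-\epsilon)\rho_0+\epsilon\,\omega_1^{\otimes n}$, where $0<\epsilon<1$ and $\rho_0$ is supported on finitely many Fock states. In this section $\rho$ is regular and $P\ge0$. We put

$$\Lambda_P(p,q)=S(\Phi_{p,q}(\rho))-nG_P(p,q),\qquad X_j=(P+1)\,a_j\rho-P\rho\,a_j .$$

Let $\sigma$ be a faithful state with eigenvalues $r_l$, and take matrix elements in its eigenbasis. For a trace-class $Z$ and $0<s<1$, let

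$$\|Z\|_{\sigma,s}^2=\sum_{l,m}\frac{|Z_{lm}|^2}{sr_l+\bar sr_m}=\sup_Y\Big\{2\operatorname{Re}\operatorname{Tr}[Y^\dagger Z]-s\operatorname{Tr}[\sigma YY^\dagger]-\bar s\operatorname{Tr}[\sigma Y^\dagger Y]\Big\}. \tag{6}$$

The supremum is over bounded operators, and the equality follows by maximizing entry by entry. We define

$$\Delta_P(p,q,s)=\sum_{j=1}^n\big\|\Phi_{p,q}(X_j)\big\|^2_{\Phi_{p,q}(\rho),\,s}-\operatorname{Tr}[H\rho]+nP. \tag{7}$$

**Lemma 3.** *The quantity (7) is finite. Along any segment of channel parameters with $dp/dv=\alpha$ and $dq/dv=\beta$, the output entropy is differentiable. Where $P+q>0$,*

$$\frac{d\Lambda_P}{dv}=\int_0^1\frac{\alpha s+\beta\bar s}{(P+t_s)^2}\,\Delta_P(p,q,s)\,ds. \tag{8}$$

*Proof.* **Differentiability.** Let $\sigma=\Phi_{p,q}(\rho)$ and $\Omega=\Phi_{p,q}(\omega_1^{\otimes n})\propto z_1^H$, where $z_1=(1+q)/(1+p)$. Regularity gives $\epsilon\Omega\le\sigma\le C\Omega$ for some $C$. Since the logarithm is operator monotone, $K=-\ln\sigma$ differs from a multiple of $H$ by a bounded operator.

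The Husimi function of $\Phi_{p,q}(\rho_0)$ is a polynomial times a Gaussian. So $\sigma$ is a finite linear combination, with smooth coefficients, of $z_1^H$ and of operators $(a^\dagger)^\gamma z^Ha^\delta$, where $\gamma,\delta$ are multi-indices and $z=q/p<z_1$. If $\sigma'$ is the output at nearby parameters, then $\sigma'\Omega^{-1/2}$ depends smoothly on them in Hilbert–Schmidt norm. We have

$$S(\sigma')-S(\sigma)=\operatorname{Tr}[(\sigma'-\sigma)K]-S(\sigma'\|\sigma),$$

$$0\le S(\sigma'\|\sigma)\le\operatorname{Tr}[(\sigma'-\sigma)\sigma^{-1}(\sigma'-\sigma)]\le\epsilon^{-1}\|(\sigma'-\sigma)\Omega^{-1/2}\|_2^2 .$$

The relative entropy is of second order, hence $dS/dv=\operatorname{Tr}[K\,d\sigma/dv]$.

**The derivative.** Differentiating (2) gives $d\sigma/dv=\tau(\alpha L_-+\beta L_+)(\sigma)$. Here $L_-(\sigma)=\sum_j(a_j\sigma a_j^\dagger-\frac12\{a_j^\dagger a_j,\sigma\})$, and $L_+$ has $a_j$ and $a_j^\dagger$ exchanged. Put $c_{lm}=\sum_j|(a_j)_{lm}|^2$ and

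$$I_s=\sum_{l,m}c_{lm}\frac{(r_l-r_m)^2}{sr_l+\bar sr_m}.$$

We have $\sum c_{lm}r_m=\operatorname{Tr}[H\sigma]$ and $\sum c_{lm}r_l=\operatorname{Tr}[H\sigma]+n$, so $I_s$ is finite. Integration in $s$ gives

$$\int_0^1sI_s\,ds=n-\sum c_{lm}r_m\ln\frac{r_l}{r_m}=n+\operatorname{Tr}[KL_-(\sigma)],$$

$$\int_0^1\bar sI_s\,ds=-n+\sum c_{lm}r_l\ln\frac{r_l}{r_m}=-n+\operatorname{Tr}[KL_+(\sigma)].$$

The sums converge absolutely because $\operatorname{Tr}[H^2\sigma]<\infty$. Subtracting $n$ times the derivative of (3), we get

$$\frac{d\Lambda_P}{dv}=\int_0^1(\alpha s+\beta\bar s)\Big(\tau I_s-\frac n{P+t_s}\Big)ds. \tag{9}$$

**Identification with (7).** Multiplying an operator by $a_j$ on the left or on the right acts on its characteristic function as $-\partial_{\xi_j^*}-\xi_j/2$ or $-\partial_{\xi_j^*}+\xi_j/2$, respectively. Then (2) gives

$$\Phi_{p,q}(X_j)=\sqrt\tau\,\big[(P+p)\,a_j\sigma-(P+q)\,\sigma a_j\big].$$

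The matrix elements of this operator are

$$\sqrt\tau\,(a_j)_{lm}\big[(p-q)(sr_l+\bar sr_m)-(P+t_s)(r_l-r_m)\big].$$

We expand the square in (6) and use $(p-q)\operatorname{Tr}[H\sigma]=\operatorname{Tr}[H\rho]+nq$. The result is $\Delta_P=(P+t_s)^2\tau I_s-n(P+t_s)$, and (8) follows from (9). ∎

We now move all the dependence on the channel into one function. For a finite sum $V=\sum_ic_iD(\xi_i)$, put $x_{ik}=\xi_i^*\cdot\xi_k$ and define the entire function

$$F_V(p,q)=\sum_{i,k}c_ic_k^*\,\chi_\rho(\xi_i-\xi_k)\,e^{(p-\frac12)x_{ik}+(q-\frac12)x_{ik}^*}.$$

**Lemma 4.** *All the Taylor coefficients of $F_V$ at $(1,0)$ and at $(0,1)$ are nonnegative. Hence all its partial derivatives are nonnegative on $[1,\infty)\times[0,\infty)$ and on $[0,\infty)\times[1,\infty)$. Moreover, with $Q_V(p,q,s)=sF_V(p,q)+\bar sF_V(q,p)$,*

$$\big\|\Phi_{p,q}(X_j)\big\|^2_{\Phi_{p,q}(\rho),\,s}=\sup_V\Big\{2\operatorname{Re}\operatorname{Tr}[V^\dagger X_j]-Q_V(p,q,s)\Big\}. \tag{10}$$

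*Proof.* The Weyl relations give

$$\chi_\rho(\xi_i-\xi_k)\,e^{(x_{ik}-x_{ik}^*)/2}=\operatorname{Tr}[\rho D(\xi_i)D(\xi_k)^\dagger].$$

The opposite sign in the exponent gives $\operatorname{Tr}[\rho D(\xi_k)^\dagger D(\xi_i)]$. Both matrices are positive semidefinite, as are $(x_{ik})$ and $(x_{ik}^*)$. The first claim follows from the Schur product theorem.

Let $Y=\sum_ic_i\,e^{(p+q-1)|\xi_i|^2/2}D(\xi_i/\sqrt\tau)$ and $\sigma=\Phi_{p,q}(\rho)$. By (2) and the Weyl relations, the dual channel sends $Y$ to $V$, and

$$\operatorname{Tr}[\sigma YY^\dagger]=F_V(p,q),\qquad\operatorname{Tr}[\sigma Y^\dagger Y]=F_V(q,p).$$

As $V$ varies, $Y$ ranges over the span of the displacement operators. By the Kaplansky density theorem, every bounded operator is a strong-$*$ limit of a bounded net in this span. Restricting (6) to the span therefore leaves the supremum unchanged. ∎

**Theorem 5 (comparison).** *Let $\rho$ be regular and $P\ge0$.*

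*(a) Let $(p,q)$ and $(p_0,q_0)$ be channel parameters with $p\le p_0$, $q\le q_0$ and $p_0+q_0\ge2$. Put $\theta=\max\{p-q_0,0\}/(p_0-q_0)$. Then for $s,s_0\in(0,1)$,*

$$\Delta_P(p,q,s)\ge\Delta_P(p_0,q_0,s_0)\qquad\text{whenever}\quad\theta s\le s_0\le1-\theta\bar s .$$

*(b) Let $(p,q)$ move along a segment in the region $p>q\ge1$ with velocities $\alpha,\beta\ge0$, and let $s=s(v)\in(0,1)$ be smooth. Then $\Delta_P(p,q,s)$ is nonincreasing in $v$, provided that $u=(p-q)\,ds/dv$ satisfies*

$$-\min\{2\alpha s,\ \alpha s+\beta\bar s\}\le u\le\min\{2\alpha\bar s,\ \alpha\bar s+\beta s\}. \tag{11}$$

*Proof.* By (10), it is enough to prove the reversed inequalities for $Q_V$ with $V$ fixed. We drop the subscript $V$.

**(a)** Let $r=\max\{p,q_0\}=\theta p_0+(1-\theta)q_0\in[1,p_0]$. For every integer $k\ge0$,

$$(r-1)^k\le\theta(p_0-1)^k+(1-\theta)(q_0-1)^k. \tag{12}$$

For even $k$, or for $q_0\ge1$, this follows from convexity. In the remaining case, the right side minus the left side is a concave function of $r\in[1,p_0]$ that vanishes at $p_0$. At $r=1$ it equals

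$$\frac{(1-q_0)(p_0-1)^k-(p_0-1)(1-q_0)^k}{p_0-q_0},$$

which is nonnegative because $1-q_0\le p_0-1$.

Put $F_+=F(p_0,q_0)$ and $F_-=F(q_0,p_0)$. The functions $F(\cdot,q_0)$ and $F(q_0,\cdot)$ have nonnegative Taylor coefficients at $1$. From (12) and $|q_0-1|\le p_0-1$ we get

$$F(p,q)\le F(r,q_0)\le\theta F_++(1-\theta)F(q_0,q_0)\le\theta F_++(1-\theta)F_- .$$

Since also $F(p,q)\le F_+$, we have $F(p,q)\le\lambda F_++(1-\lambda)F_-$ for every $\lambda\in[\theta,1]$. Exchanging the arguments of $F$ gives $F(q,p)\le\lambda'F_-+(1-\lambda')F_+$ for every $\lambda'\in[\theta,1]$. Hence $Q(p,q,s)\le Q(p_0,q_0,s_0)$ with $s_0=s\lambda+\bar s(1-\lambda')$. These values of $s_0$ fill the stated interval.

**(b)** Suppose $u\le0$, and put $A=\partial_1F(p,q)$ and $B=\partial_1F(q,q)$. Lemma 4 gives $A\ge B\ge0$ and $\partial_1F(q,p)\ge B$. Since $\partial_1F(\cdot,q)$ is convex on $[q,p]$,

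$$F(p,q)-F(q,p)\le F(p,q)-F(q,q)\le(p-q)\frac{A+B}2 .$$

Dropping the nonnegative terms that contain $\partial_2F$, we obtain

$$\frac{dQ}{dv}\ge\alpha sA+\beta\bar sB-|u|\frac{A+B}2=\Big(\alpha s-\frac{|u|}2\Big)(A-B)+(\alpha s+\beta\bar s-|u|)B\ge0 .$$

For $u\ge0$, exchange the arguments of $F$ and exchange $s$ with $\bar s$. ∎

## V. Shifted thermal curves support every entropy curve

To compare the derivative (8) at two parameters, we match the quantiles of the two weights. The next lemma shows that Theorem 5 allows this matching.

**Lemma 6.** *(a) Let $N>0$ and $0<\theta\le1$. Let $s\mapsto s_0$ be the increasing map of $(0,1)$ that sends the probability density proportional to $s/(N+s)^2$ to the one proportional to $s/(\theta N+s)^2$. Then $\theta s\le s_0\le s$.*

*(b) In families 2–5, fix $P\ge0$ and $0<\mu<1$. Let $s(v)$ be the $\mu$-quantile of the probability density on $(0,1)$ proportional to $(\alpha s+\beta\bar s)/(P+t_s)^2$. Then $s(v)$ satisfies (11).*

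*Proof.* **(a)** The ratio of the second density to the first is nonincreasing, so $s_0\le s$. Let $\Gamma(y)=\int_0^yt(1+t)^{-2}dt$. The map is defined by

$$\frac{\Gamma(s_0/(\theta N))}{\Gamma(1/(\theta N))}=\frac{\Gamma(s/N)}{\Gamma(1/N)} .$$

Since $\Gamma$ is increasing, $s_0/(\theta N)\ge s/N$.

**(b)** Put

$$N=\frac{P+q}{p-q},\qquad c=\alpha s+\beta\bar s,\qquad k=\frac c{N+s},\qquad w=\frac c{(N+s)^2},$$

and let $\langle k\rangle$ be the average of $k$ with weight $w$. The logarithmic derivative of $c/(P+t_s)^2$ with respect to $v$ is $-2k/(p-q)$. Differentiating the definition of the quantile therefore gives

$$u\,w(s)=2\int_0^s(k-\langle k\rangle)\,w=2\int_s^1(\langle k\rangle-k)\,w. \tag{13}$$

We distinguish two cases according to the sign of

$$\frac{dk}{ds}=\frac{\alpha-\beta-k}{N+s}=\frac{(\alpha-\beta)N-\beta}{(N+s)^2}.$$

*Case 1: $(\alpha-\beta)N\ge\beta$.* Here $k$ is nondecreasing, $k\le\alpha-\beta$, $c\ge\beta$ and $u\le0$. From (13),

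$$|u|\,w(s)\le2\int_0^s(\alpha-\beta-k)\,w=k(s)^2-k(0)^2\le\frac{c^2-\beta^2}{(N+s)^2}.$$

Hence $|u|\le(c^2-\beta^2)/c\le\min\{c,\,2(c-\beta)\}\le\min\{c,\,2\alpha s\}$.

*Case 2: $(\alpha-\beta)N<\beta$.* Here $k$ and $w$ are decreasing and $u\ge0$. By (4), $k(0)=\beta/N\le\alpha$. Let $k_L$ and $k_R$ be the weighted averages of $k$ on $(0,s)$ and on $(s,1)$. Since $\int_s^1w\le\bar s\,w(s)$, (13) gives

$$u\le2\bar s\,(\langle k\rangle-k_R)=2\bar s\mu\,(k_L-k_R). \tag{14}$$

Suppose $\alpha\ge\beta$. The measure $w\,ds$ is proportional to $c\,|dk|$, and $c$ is a nonincreasing function of $k$. So $\langle k\rangle\le(k(0)+k(1))/2$. As $k_R\ge k(1)$, (14) gives $u\le\alpha\bar s$, which implies (11).

Suppose $\alpha<\beta$. Then (14) gives $u\le2\mu\alpha\bar s\le2\alpha\bar s$. By (4) we have $N>1$, so $w(0)/w(1)\le4\beta/\alpha$. With $y=\beta s/(\alpha\bar s)$ this implies $\mu/(1-\mu)\le4y$. Therefore $2\mu\le8y/(1+4y)\le1+y$, and $u\le\alpha\bar s+\beta s$. ∎

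**Theorem 7 (supporting curves).** *Fix one of the five families. For every $n$, every admissible $n$-mode state $\rho$ and every $v_0\in J$, there are $P\in[0,W]$ and $R\ge0$ such that*

$$\frac{S(\Phi_v(\rho))}n\le G_P(v)+R\quad\forall v\in J,\qquad\frac{S(\rho)}n\le g(P)+R, \tag{15}$$

*with equality in the first inequality at $v=v_0$. For family 1, the bound $S(\mathcal E_\eta(\rho))/n\le g(\eta P)+R$ holds on the whole interval $0\le\eta\le1$.*

*Proof.* Every finite-energy state is a trace-norm limit of regular states whose energies converge to its energy. All the entropies converge too, and the corresponding values of $P$ have a convergent subsequence. We may therefore assume that $\rho$ is regular and that $nW=\operatorname{Tr}[H\rho]$.

**Choice of $P$.** By (3), $\Lambda_P'(v_0)$ is a continuous increasing function of $P\ge0$. It is nonnegative at $P=W$, because $\Delta_W\ge0$ by (7).

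We show that it is nonpositive at $P=0$. In family 1 this follows from Lemma 1. In the other families $p,q\ge1$, so

$$Q_V(p,q,s)\ge F_V(1,1)\ge F_V(0,1)=\operatorname{Tr}[\rho V^\dagger V].$$

Moreover,

$$2\operatorname{Re}\operatorname{Tr}[V^\dagger a_j\rho]-\operatorname{Tr}[\rho V^\dagger V]\le\operatorname{Tr}[\rho a_j^\dagger a_j].$$

Thus (10) gives $\Delta_0\le0$.

We choose $P\in[0,W]$ with $\Lambda_P'(v_0)=0$ and put $R=\Lambda_P(v_0)/n$.

**Family 1.** Suppose $P>0$, and let $\langle\Delta_P\rangle_v$ be the average of $\Delta_P$ with the normalized weight of (8). This average has the sign of $\Lambda_P'(v)$. The weight is proportional to $s/(N+s)^2$ with $N=P/(1+v)$.

Take $0\le v\le v'$ with $v'\ge1$. Lemma 6(a) and Theorem 5(a), with $\theta=(1+v)/(1+v')$, give $\langle\Delta_P\rangle_v\ge\langle\Delta_P\rangle_{v'}$. Hence $\Lambda_P$ is nondecreasing on $[0,v_0]$ and nonincreasing on $[v_0,\infty)$.

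If $P=0$, the same comparison shows that $\Lambda_{P'}$ is nondecreasing on $[0,v_0]$ for every $P'>0$, and we let $P'\to0$. On $[v_0,\infty)$ we use Lemma 1.

**Families 2–5.** Write $\langle\Delta_P\rangle_v$ as an integral over the quantile level $\mu$. By Lemma 6(b) and Theorem 5(b), the integrand is nonincreasing in $v$. Hence, on $J$, the function $\Lambda_P$ is nondecreasing before $v_0$ and nonincreasing after $v_0$. This proves the first inequality in (15).

**Nonnegativity of $R$.** Since the vacuum minimizes the output entropy,

$$\Lambda_P(p,q)\ge-n\int_0^1\ln\Big(1+\frac P{t_s}\Big)ds\longrightarrow0\qquad(p\to\infty). \tag{16}$$

If $J$ is unbounded, we let $v\to\infty$ and get $R\ge0$. In family 1 this also covers $\eta=0$.

In family 3, choose $v\in J$ with $v\ge v_0$ and $q(v)\ge p(v_0)$. This is possible because $q(v)\to1+E>p(v_0)$ as $v\to1$. Continue along the half-line $(p(v)+\delta,\,q(v)+\delta)$, $\delta\ge0$. By Theorem 5(a) with $\theta=0$, every value of $\Delta_P$ on this half-line is at most $\langle\Delta_P\rangle_{v_0}=0$. So $\Lambda_P$ is nonincreasing there as well, and (16) again gives $R\ge0$.

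**The input entropy.** In family 1 this is the case $v=0$ above. In the other families put $(p_0,q_0)=(p(v_0),q(v_0))$, $\ell=p_0-q_0$ and $\Delta^0(s)=\Delta_P(p_0,q_0,s)$. For small $\delta>0$ we follow the two segments

$$(1,0)\to(q_0,\,q_0-\delta)\to(p_0,\,q_0-\delta).$$

On the first segment, Theorem 5(a) applies with $\theta=0$ and gives $\Delta_P\ge\sup\Delta^0\ge0$. So $\Lambda_P$ does not decrease there. This inequality also shows that $\Delta^0$ is bounded above, and (7) bounds it below.

On the second segment write $p=q_0+\theta\ell$. Let $s_0(\theta,s)$ be any measurable function with $\theta s\le s_0\le s$. We bound (8) from below by Theorem 5(a), integrate in $\theta$ and let $\delta\to0$. This gives

$$\Lambda_P(p_0,q_0)-\Lambda_P(1,0)\ge\ell\int_0^1\!\!\int_0^1\frac{s\,\Delta^0(s_0(\theta,s))}{(P+q_0+\theta s\ell)^2}\,ds\,d\theta. \tag{17}$$

Define

$$A=\int_0^1\frac{s\,\Delta^0(s)\,ds}{(P+q_0+s\ell)^2},\qquad B=\int_0^1\frac{\bar s\,\Delta^0(s)\,ds}{(P+q_0+s\ell)^2}.$$

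Since $\alpha A+\beta B=\Lambda_P'(v_0)=0$, at least one of $A$ and $B$ is nonnegative.

- If $B\ge0$, choose $s_0=\theta s$. The right side of (17) equals $\ell B$.
- If $A\ge0$, choose the map of Lemma 6(a) with $N=(P+q_0)/(\theta\ell)$. For each $\theta>0$, the inner integral is a positive multiple of $A$.

In both cases $\Lambda_P(1,0)\le nR$, which is the second inequality in (15). ∎

## VI. Superposition codes achieve every lower envelope

**Theorem 8.** *Fix finitely many channels $\Phi_{p,q}$ and finitely many pairs $(P_i,R_i)\in[0,W]\times[0,\infty)$ with $\min_iR_i=0$. The output entropies per mode*

$$\min_i\big[G_{P_i}(p,q)+R_i\big]$$

*are simultaneously achievable. If each channel is entanglement breaking or is a quantum-limited attenuator with $\eta\le1/2$, they are achievable with pure input states.*

*Proof.* **An entropy estimate.** For a positive trace-class $A$, let $\tilde S(A)=-\operatorname{Tr}[A\ln(A/\operatorname{Tr}A)]$. This function is nonnegative, concave and homogeneous, hence increasing in $A$. For a projector $\Pi$,

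$$\tilde S(\Pi A\Pi)=\tilde S(A^{1/2}\Pi A^{1/2})\le\tilde S(A).$$

The von Neumann entropy is at least the Rényi entropy of order 2, so $\tilde S(A)\ge2\operatorname{Tr}A\,\ln(\operatorname{Tr}A/\|A\|_2)$. For a random $A$, the log-sum and Cauchy–Schwarz inequalities then give

$$\mathbb E\,\tilde S(A)\ge b\ln\frac{b^2}{\mathbb E\operatorname{Tr}A^2},\qquad b=\mathbb E\operatorname{Tr}A. \tag{18}$$

**From ensembles to states.** Consider an ensemble whose average state is admissible. By the law of large numbers, a tensor product of many independent samples has energy and entropies per mode close to the ensemble averages. Adding a small fraction of vacuum modes makes it admissible. Thus average entropies are achievable, and they are achievable with pure states if the ensemble is pure.

**One layer of the code.** Let $\mathcal C_P$ be the closure of the set of vectors of average output entropies per mode, over all $n$ and all ensembles with average state $\omega_P^{\otimes n}$. The vector $G_P$ belongs to $\mathcal C_P$. A random Gaussian displacement shows that $\mathcal C_P\subset\mathcal C_{P'}$ for $P\le P'$. We claim that

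$$h\in\mathcal C_P,\ r\ge0\quad\Longrightarrow\quad\min\{G_P,\,h+r\}\in\mathcal C_P, \tag{19}$$

where the minimum is taken channel by channel.

It is enough to consider an $h$ given by an $n$-mode ensemble. Draw $M=\lceil e^{mnr}\rceil$ independent codewords, each a tensor product of $m$ independent samples, and form their uniform mixture. This random state has average $\omega_P^{\otimes mn}$.

Fix one of the channels. Let $\sigma_1,\dots,\sigma_M$ be the outputs of the codewords, and let $\sigma=\mathbb E\sigma_1$. By concavity and the mixing bound, the expected entropy of $M^{-1}\sum_l\sigma_l$ is at most $\min\{mnG_P,\ mnh+\ln M\}$.

For the lower bound fix $\delta>0$. Let $\Pi$ project onto the eigenvalues of $\sigma$ that are at most $e^{-mn(G_P-\delta)}$. Let $\Pi_l$ project onto those of $\sigma_l$ that are at most $e^{-mn(h-\delta)}$. Put $A=M^{-1}\sum_l\Pi\,\sigma_l\Pi_l\,\Pi$. The law of large numbers gives $\mathbb E\operatorname{Tr}A\to1$ as $m\to\infty$. Separating equal and distinct indices gives

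$$\mathbb E\operatorname{Tr}A^2\le M^{-1}e^{-mn(h-\delta)}+e^{-mn(G_P-\delta)}.$$

The output entropy is at least $\tilde S(A)$, so (18) proves (19).

**All the layers.** Since $G_P$ increases with $P$, we can discard redundant pairs and assume $P_1>\dots>P_L$ and $0=R_1<\dots<R_L$. Start from $h_L=G_{P_L}$ and define

$$h_i=\min\{G_{P_i},\ h_{i+1}+R_{i+1}-R_i\}.$$

By (19), $h_i\in\mathcal C_{P_i}$. The vector $h_1$ is the required one.

**Pure states.** We follow the idea of [20]. Let $\rho$ be admissible, and let $\psi$ be a centered circular complex Gaussian vector with covariance $\rho^{\otimes m}$. Normalizing $\psi$ and weighting its law by $\|\psi\|^2$ gives a pure ensemble with average $\rho^{\otimes m}$. Its average output entropy is $\mathbb E\tilde S(\Phi(|\psi\rangle\langle\psi|))$.

Let $U$ be a Stinespring isometry of the $n$-mode channel, with output $B$ and environment $C$. Let $S_B$ and $S_C$ be their entropies on input $\rho$, which are finite. We have $S_C\ge S_B$. For the attenuator this is Lemma 1. For an entanglement breaking channel, $S_C$ is the entropy of the separable state of $B$ and a purifying system, which is at least the entropy of its marginal.

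On $m$ copies, let $\Pi_B$ and $\Pi_C$ project onto the eigenvalues of the two marginals that are at most $e^{-m(S_B-\delta)}$. Put $\phi=(\Pi_B\otimes\Pi_C)U^{\otimes m}\psi$, $A=\operatorname{Tr}_C|\phi\rangle\langle\phi|$ and $T=\mathbb E|\phi\rangle\langle\phi|$. Then $\operatorname{Tr}T\to1$, and Wick's formula gives

$$\mathbb E\operatorname{Tr}A^2=\operatorname{Tr}T_B^2+\operatorname{Tr}T_C^2\le2e^{-m(S_B-\delta)}.$$

Since $A\le\Pi_B\Phi(|\psi\rangle\langle\psi|)\Pi_B$, (18) and concavity show that the average output entropy is $mS_B+o(m)$. The ensemble does not depend on the channel, so the claim follows. ∎

*Proof of Theorem 2.* Let $(x,f)$ be achievable and fix $v_0\in J$. For $P\in[0,W]$ put $R=f(v_0)-G_P(v_0)$. Each of the conditions

$$R\ge0,\qquad x\le g(P)+R,\qquad f(v)\le G_P(v)+R\quad(v\in J)$$

defines a closed subset of $[0,W]$. By Theorem 7 and compactness, any finitely many of these subsets have a common point, hence all of them do. Let $\mathcal S$ contain one such pair for each $v_0$, together with $(W,0)$. The energy constraint gives $f\le G_W$ and $x\le g(W)$, so (5) holds.

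Conversely, assume (5) and fix finitely many parameters. Approximate the infima by minima over a finite subset of $\mathcal S$ containing $(W,0)$. Theorem 8, with the identity added to the list of channels, achieves $f$ with the largest allowed $x$. Its second part achieves $f$ with $x=0$. Tensor products of these states achieve the intermediate values. ∎

**Remark 9.** For finite-energy inputs, Theorem 7 contains the constrained minimum output entropy theorem of [5]. Let $N=g^{-1}(S(\rho)/n)$. If $N\le P$, then $G_P+R\ge G_N$. Otherwise $R\ge g(N)-g(P)\ge G_N-G_P$, by (1), (3) and $t_s\ge s$.

**Remark 10.** The function $g'^2/|g''|=(g'/2)^2/\sinh^2(g'/2)$ is strictly increasing. Differentiating twice then shows that $y\mapsto g^{-1}(g(y)+R)$ is strictly concave for $R>0$. So (5) makes $g^{-1}\circ f$ concave in the physical parameter $\eta$, $\kappa$ or $E$ of each family, in analogy with [9].

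Condition (5) is strictly stronger than this concavity. In family 1, take

$$f(\eta)=g\big(\min\{\eta W,\ c+\eta W'\}\big),\qquad0<W'<W,\quad0<c<\frac{W-W'}2 .$$

This curve is increasing, and $g^{-1}\circ f$ is concave and vanishes at $0$. Any two of its points therefore satisfy the entropy photon-number inequality. However, no shifted thermal curve touches it from above at an interior point of the second branch. For $P,R>0$ strict concavity forbids this, while $P=0$ would require $W'=0$ and $R=0$ would require $c=0$. Hence $f$ is not achievable.

## VII. The entanglement generated by a beam-splitter

When a pure state $\rho$ meets the vacuum at a beam-splitter, the entanglement between the two outputs is $S(\mathcal E_\eta(\rho))=S(\mathcal E_{1-\eta}(\rho))$. Lupu-Gladstein, Hertz, Heshami and Goldberg proved that it is concave in $\eta$, and therefore maximal at $\eta=1/2$ [13]. We can now list all the curves that occur in the limit of many modes.

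**Corollary 11.** *A function $f:[0,1]\to\mathbb R$ is achievable as the entanglement per mode generated from admissible pure states iff*

$$f(\eta)=\inf_{(P,R)\in\mathcal S}\Big[g\big(P\min\{\eta,1-\eta\}\big)+R\Big]$$

*for some $\mathcal S\subset[0,W]\times[0,\infty)$ containing $(W,0)$.*

*Proof.* Apply Theorem 2 and the second part of Theorem 8 on $(0,1/2]$, and use the symmetry $\eta\leftrightarrow1-\eta$. Both sides vanish at $\eta=0$. ∎

## VIII. The entropy region and the secrecy capacity region of the pure-loss broadcast channel

The pure-loss broadcast channel mixes the input with vacuum modes and delivers a fraction $\eta_k$ of the light to receiver $k$. At most one receiver gets more than half of the light, so the last statement of Theorem 7 covers all of them. Receivers with equal transmissivities have equal entropies. Recall that for $\eta<\eta'$, the function $P\mapsto g(\eta'P)-g(\eta P)$ vanishes at $0$ and is strictly increasing.

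**Corollary 12.** *Let $0=\eta_0<\eta_1<\dots<\eta_K$ with $\eta_{K-1}+\eta_K\le1$, and put $x_0=0$. A vector $(x_1,\dots,x_K)$ is achievable as the output entropies per mode of $\mathcal E_{\eta_1},\dots,\mathcal E_{\eta_K}$ iff there are $W\ge P_1\ge\dots\ge P_K\ge0$ such that*

$$x_k-x_{k-1}=g(\eta_kP_k)-g(\eta_{k-1}P_k),\qquad k=1,\dots,K. \tag{20}$$

*Proof.* Let $d_k(P)=g(\eta_kP)-g(\eta_{k-1}P)$. The set described by (20) is compact, so for necessity it is enough to consider the entropies of one admissible state.

For $1\le k<K$ we have $\eta_k\le1/2$. Let $N_k$ be the value of $P$ given by Theorem 7 at $\eta_k$. Put $N_0=W$ and $N_K=0$. Theorem 7, the energy constraint and Lemma 1 give

$$d_k(N_k)\le x_k-x_{k-1}\le d_k(N_{k-1}).$$

Hence (20) holds with $N_k\le P_k\le N_{k-1}$.

Conversely, assume (20) and put $R_k=x_k-g(\eta_kP_k)$, so that $R_1=0$. Since the $P_k$ are nonincreasing, summing (20) gives $x_j\le g(\eta_jP_k)+R_k$ for $0\le j\le K$, with equality at $j=k$. The case $j=0$ gives $R_k\ge0$, and Theorem 8 applies. ∎

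The hypothesis $\eta_{K-1}+\eta_K\le1$ cannot be weakened. If it fails, the curve $g(W\min\{\eta,1-\eta\})$ of Corollary 11 has $x_K<x_{K-1}$.

We now add an eavesdropper $Z$ with transmissivity $\zeta$. The sender encodes independent uniform messages $M_1,\dots,M_K$ into arbitrary $n$-mode states, possibly mixed and entangled, with admissible average. Receiver $B_k$ must decode $M_k$ with vanishing average error, and we require weak secrecy: $I(M_1\dots M_K;Z)/n\to0$. The classical analogue was solved in [23], and the role of Costa's inequality in such problems is discussed in [24]. Our argument follows the classical one, with Corollary 12 as the entropy inequality.

**Corollary 13.** *Let $0<\zeta<\eta_1<\dots<\eta_K$ with $\zeta+\sum_k\eta_k\le1$, and put $e_k(P)=g(\eta_kP)-g(\zeta P)$. The secrecy capacity region consists of the rate tuples satisfying*

$$0\le C_k\le e_k(P_k)-e_k(P_{k+1}),\qquad k=1,\dots,K,$$

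*for some $W=P_1\ge P_2\ge\dots\ge P_{K+1}=0$.*

*Proof.* **Converse.** For $1\le k\le K+1$, let $U_k=(M_1,\dots,M_{k-1})$ and

$$y_{k,j}=\frac{S(B_j|U_k)-S(Z|U_k)}n .$$

Fano's inequality, the Holevo bound and secrecy give

$$C_k\le\frac{I(M_k;B_k|U_k)-I(M_k;Z|U_k)}n+o(1)=y_{k,k}-y_{k+1,k}+o(1).$$

The conditional entropies are ensemble averages, so they are achievable and obey Corollary 12. Applied to $(\zeta,\eta_k)$, the corollary gives $y_{k,k}=e_k(P_k)$ for some $P_k\in[0,W]$. It also gives $y_{K+1,K}\ge0$.

For $k<K$, apply it to $(\zeta,\eta_k,\eta_{k+1})$, conditioning on $U_{k+1}$. We obtain an $N\ge0$ with $y_{k+1,k}=e_k(N)$ and $y_{k+1,k+1}\le e_{k+1}(N)$. So $N\ge P_{k+1}$ and $y_{k+1,k}\ge e_k(P_{k+1})$.

Therefore $C_k\le e_k(P_k)-e_k(P_{k+1})+o(1)$, with $P_{K+1}=0$. Pass to a subsequence along which the $P_k$ converge. Nonnegativity of the rates orders the limits, and $P_1$ can be increased to $W$.

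**Achievability.** Use the superposition code of coherent states of [2]. The amplitude is a sum of $K$ codewords from independent Gaussian codebooks, and layer $k$ has variance $P_k-P_{k+1}$. Index this layer by $M_k$ and by a random key known only to the sender. Choose the key rate just below $g(\zeta P_k)-g(\zeta P_{k+1})$, and the total rate just below $g(\eta_kP_k)-g(\eta_kP_{k+1})$. Layers of zero variance are omitted.

Averaged over the codebooks, the later layers act as thermal noise. By the random coding theorem for classical-quantum channels and the gentle measurement lemma [1], [25], receiver $k$ can decode and subtract layers $1,\dots,k$ in turn. For the same reason, the eavesdropper could decode all the keys if it were given the messages. An arbitrarily small reduction of the variances lets us pick codebooks that have both properties and meet the energy constraint.

The key rates add up to $g(\zeta W)-\delta$, with $\delta$ arbitrarily small. Hence $S(Z|M_1\dots M_K)\ge n(g(\zeta W)-\delta)-o(n)$. Since $S(Z)\le ng(\zeta W)$, the leakage per mode is at most $\delta+o(1)$. ∎

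## IX. Conclusions

We have determined the asymptotic joint range of the input entropy and of all the output entropies along five families of Gaussian channels, under an average energy constraint (Theorem 2). In these families, every entropy curve is reproduced by a superposition code of coherent states, however entangled or non-Gaussian the original input is. For pure loss, the result gives the entanglement curves of pure inputs (Corollary 11), the entropy region of the broadcast channel (Corollary 12) and its secrecy capacity region against a weaker eavesdropper (Corollary 13).

Three cases remain open. The first is the full pure-loss curve of mixed inputs above transmissivity 1/2. The second is the range where channels with thermal noise are not entanglement breaking. The third is the joint range of entropies of channels from different families.
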